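# Routing with hard time windows under independent uncertainty: short labels and approximation schemes

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a priori routing in which travel times are random, an early vehicle must wait, and customers have deadlines. Dynamic programming then carries an entire probability distribution as its label. We show that polylogarithmically many bits suffice for approximation. Suppose that routes have at most $n$ arcs, that earliest times lie in $\{0,\dots,T\}$, and that travel times are independent with arbitrary distributions on this set. We construct a randomly rounded label of size polynomial in $1/\epsilon$ and $\log(nT/\delta)$. With probability $1-\delta$, it gives every tail probability of every service starting time within a factor $1+\epsilon$ and an additive $\delta$, even if the route is chosen in response to the rounding errors. On acyclic networks, this yields approximation schemes, quasi-polynomial in $n$, $T$ and $1/\delta$, for the essential riskiness index, the joint probability of lateness and individual chance constraints. Time windows and budgets are not relaxed. Probabilities are subject to the errors above, and the index needs either a $1+\epsilon$ relaxation of its defining inequality or a margin condition. The Traveling Salesman Problem with Time Windows costs an additional factor $2^n$. We also prove that any label with this tail accuracy needs quasi-polynomially many values.

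**Keywords** Vehicle routing · Hard time windows · Essential riskiness index · Labeling algorithm · Approximation scheme

**Mathematics Subject Classification** 90C15 · 90C39 · 90B06 · 68W25

## 1 Introduction

With deterministic travel times, one number describes how a partial route affects the schedule that follows: the time at which its last service starts. The recursion of Held and Karp [10] therefore extends to the Traveling Salesman Problem with Time Windows (TSPTW). For the same reason, shortest paths with time windows can be found by pseudo-polynomial labeling [4], which is the basis of column generation for vehicle routing.

Under uncertainty this number becomes a distribution. Kao [12] proposes a dynamic program for a stochastic TSP, and Sniedovich [22] shows that it can discard the optimal route. Jaillet et al. [11] obtain an additive structure from exponential disutility, but waiting destroys it. Errico et al. [6] handle waiting, that is, *hard* time windows, by propagating distributions within a branch-price-and-cut algorithm. Exponentially many such labels can be mutually undominated.

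Approximation schemes are available when the criterion depends on a single sum of independent variables. Goel and Indyk [8] and Nikolova et al. [20] treat special families of distributions. Li and Deshpande [14] and Li and Yuan [16] allow arbitrary distributions, but extend the deadline by a factor $1+\epsilon$ and lose an additive $\epsilon$ in probability. De [3] keeps a knapsack capacity exact, with additive error in probability, for three classes of distributions. These results do not cover waiting or a deadline at every customer. Their additive errors can also exceed the small probabilities that service requirements concern.

Our starting point is the work of Zhang et al. [23]. They introduce the *essential riskiness index* for hard time windows and optimize it by Benders decomposition on a 12-node network. They close by asking how larger problems can be solved, possibly with the techniques of deterministic vehicle routing. Zhang, Zhang and Baldacci [24] have since developed exact algorithms of this kind. We address the underlying question: how much must a label remember when time windows are hard and travel times are random? Throughout, times are integers of bounded size, and travel times are independent, possibly after conditioning on one of a few traffic regimes. We make three contributions.

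- We give a label with polylogarithmically many entries that tracks the whole distribution of the service starting time, with relative accuracy down to a prescribed level $\delta$. It requires no smoothness, moment or mixing condition (Theorem 1).
- On acyclic networks, we obtain quasi-polynomial approximation schemes for three models formulated in [23]: the essential riskiness index, the joint probability of lateness and individual chance constraints. Only the risk is approximated, in the sense of Theorem 2. To our knowledge, no approximation scheme was known for any of these models under hard time windows.
- We show that quasi-polynomially many label values are necessary. We also show that a polynomial scheme for the chance constraints, or a single-exponential scheme for the sample average TSPTW of [23], would solve 3-SAT in subexponential time (Theorem 3).

Several ingredients are known. Geometric rounding of monotone functions is used by Halman et al. [9] and Li and Shi [15], stratified resampling by Kitagawa [13], and planning over particle states by Lim et al. [17]. Ben-Eliezer and Yogev [2] study sampling against an adaptive adversary. Our proofs use the duality between reflected and absorbed walks [21], the truncated variances of Esseen [7], and the idea that accumulated noise hides a shift up to a small factor [5]. What is new is the proof that unbiased rounding errors do not accumulate along the route, even when the optimizer tries to exploit them.

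Section 2 states the model and Sect. 3 constructs the labels. Section 4 gives the algorithms, Sect. 5 the lower bounds and Sect. 6 two extensions. Section 7 concludes, and Appendix A contains the proofs.

**Notation.** A tilde marks a random quantity, and is dropped in the appendix. We write $x^+=\max\{x,0\}$, $\min\emptyset=\infty$ and $\mu(f)=\int f\,d\mu$. All constants in $O(\cdot)$ are absolute.

## 2 A model for routing with hard time windows

Let $(\mathcal N,\mathcal A)$ be an acyclic network, possibly with parallel arcs. A *route* is a path from a given origin to a given destination. Every node lies on a route, and every route has at most $n$ arcs. The network may be the state graph of another routing problem, as in Corollary 1 below.

Arc $e$ has a rational cost $c_e$ of either sign and a travel time $\tilde z_e\in\{0,\dots,T\}$, which includes service at its tail. One of $K$ regimes occurs, with known probabilities, and is not observed. Given the regime, the travel times are independent, with explicitly listed rational distributions. Thus $K=1$ is the independent case. The sample average model of [23] is the case in which every regime is deterministic.

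Node $v$ has an integer time window $[a_v,b_v]$, where $0\le a_v\le T$ and $a_v\le b_v\le\infty$. Number the nodes and arcs consecutively along a route, with $\tilde t_0=a_0=0$. The service starting times satisfy

$$\tilde t_l=\max\{\tilde t_{l-1}+\tilde z_l,\ a_l\}. \tag{1}$$

As in [23], unrolling this recursion gives

$$\tilde t_l=\max_{0\le k\le l}\{a_k+\tilde z_{k+1}+\dots+\tilde z_l\}\le nT. \tag{2}$$

The delay at a node with a finite deadline is $\tilde\xi_v=\tilde t_v-b_v$. Its essential riskiness index [23] is

$$\rho_E(\tilde\xi_v)=\min\{\alpha\ge0 \mid \mathbb E\max\{\tilde\xi_v,-\alpha\}\le0\}.$$

Below, $v\in P$ ranges over the nodes of route $P$, other than the origin, that have finite deadlines. Given a budget $B$ and tolerances $\gamma_v$, we consider

$$\min_P\Big\{\sum_{v\in P}\rho_E(\tilde\xi_v)\ \Big|\ c(P)\le B\Big\}, \tag{3}$$

$$\min_P\big\{\mathbb P(\tilde\xi_v>0\text{ for some }v\in P)\ \big|\ c(P)\le B\big\}, \tag{4}$$

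$$\min_P\big\{c(P)\ \big|\ \mathbb P(\tilde\xi_v>0)\le\gamma_v\ \ \forall v\in P\big\}. \tag{5}$$

These correspond to Problems (7), (4) and (24) of [23]. We write OPT for the optimal value of the problem under discussion. The next observation explains why a guarantee for Problem (3) needs a relaxation or an assumption.

**Proposition 1** *Deciding whether Problem (3) has a finite value is NP-hard, even if $T=K=1$.*

*Proof* See Appendix A.1. □

## 3 Randomly rounded labels

Two standard ways to shorten a label are inadequate. Rounding tail probabilities upward can lose a factor at each arc, so the usual analysis needs precision $\epsilon/n$. Fixing a small sample in advance allows the optimizer to overfit it.

*Example 1* Take $n$ stages, each with two parallel arcs. Every arc independently takes time 1 with probability $1/n$, and time 0 otherwise. With a final deadline of 0, every route is late with probability above $0.63$. Now draw $S$ samples, and at each stage select the arc that is delayed in fewer of them. The minimum of the two counts is at most their product, whose mean is $(S/n)^2$. The selected route is therefore late in an expected fraction at most $S/n$ of the samples.

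We instead round without bias, and we do so only after the next arc has been chosen. Given $\eta>0$ and an integer $M$, let

$$u_j=(1+\eta)^{-j}\quad(0\le j<M),\qquad u_M=0,\qquad w_j=u_{j-1}-u_j\quad(1\le j\le M).$$

A *leg* $(\nu,a,b)$ consists of a distribution $\nu$ on $\{0,\dots,T\}$, an earliest time $a\in\{0,\dots,T\}$, and a *cutoff* $b\ge a$ that is an integer or infinite. Mass beyond the cutoff is discarded. Only Problem (4) uses finite cutoffs.

**Definition 1** A *label* consists of a mass $s\in[0,1]$ and integers $x_1\le\dots\le x_M$. It represents the measure $\mu$ that places $sw_j$ at $x_j$. The initial label has $s=1$ and $\boldsymbol x=\boldsymbol 0$. A label is extended along a leg $(\nu,a,b)$ as follows.

1. Let $\tilde W=\max\{\tilde X+\tilde z,a\}$, where $\tilde X$ takes the value $x_j$ with probability $w_j$ and $\tilde z\sim\nu$ is independent. Set $s'=s\,\mathbb P(\tilde W\le b)$.
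2. Let $Q(u)=\min\{t\in\mathbb Z\mid\mathbb P(\tilde W>t\mid\tilde W\le b)\le u\}$. If $\mathbb P(\tilde W\le b)=0$, let $Q\equiv a$.
3. Independently for each $j$, draw $\tilde u$ uniformly from $(u_j,u_{j-1})$ and set $x_j'=Q(\tilde u)$.

The new measure $\mu'$ is unbiased, in the sense that

$$\mathbb E\,\mu'(f)=s\,\mathbb E\big[f(\tilde W);\ \tilde W\le b\big]\quad\text{for every } f. \tag{6}$$

A *planner* chooses legs $(\nu_k,a_k,b_k)$, $k=1,\dots,n$, one at a time. Each choice may depend on all earlier labels and on private randomness. The resulting sequence of legs and labels is a *run*. Let $s_k$ and $\mu_k$ be the mass and measure of its $k$th label. With the chosen legs held fixed, define $\tilde t_k$ by (1) from fresh independent travel times $\tilde z_k\sim\nu_k$. Put

$$G_k(t)=\mathbb P(\tilde t_k>t),\qquad \hat G_k(t)=\mu_k\big((t,\infty)\big).$$

**Theorem 1** *Let $\epsilon,\delta\in(0,1/2]$ and $N=\max\{n,T,1/\epsilon,1/\delta\}$. There are explicit choices of $\eta$ and $M=O(\epsilon^{-4}\log^{11}N)$ such that, for every planner, the run has the following properties with probability at least $1-\delta$.*

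*i) If all cutoffs are infinite, then for all $k\le n$ and all $t$,*

$$G_k(t)\le(1+\epsilon)\hat G_k(t)+\delta\quad\text{and}\quad\hat G_k(t)\le(1+\epsilon)G_k(t)+\delta. \tag{7}$$

*ii) For arbitrary cutoffs,*

$$\mathbb P(\tilde t_k>b_k\text{ for some }k\in\{1,\dots,n\})\le(1+\epsilon)(1-s_n)+\delta.$$

*Proof* See Appendix A.2. □

The proof has three parts. First, by (2), a tail probability is the probability that a walk running backward in time hits a barrier, and the label's error is collected along this walk. The walk depends on the planner's later choices. However, it is also a forward walk with an unknown starting point, and there are few possible starting points. Second, a supermartingale bounds the errors along each forward walk, once they are smoothed at a scale that grows with their age. Third, the randomness of the more recent legs absorbs the shift caused by smoothing. This last step is why the time windows remain exact.

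## 4 Routing optimization over rounded labels

**Theorem 2** *Let $\epsilon,\delta\in(0,1/2]$ and $N=\max\{n,T,K,1/\epsilon,1/\delta\}$, and suppose that OPT is finite. A randomized algorithm, whose output is always correct, finds each of the following in expected time*

$$|\mathcal A|\cdot\exp\big(O(K\epsilon^{-4}\log^{12}N)\big)$$

*times a polynomial in the largest bit length of an input number.*

*i) For Problem (3), a route $P$ with $c(P)\le B$ and numbers $\alpha_v>0$ such that*

$$\sum_{v\in P}\alpha_v\le\mathrm{OPT}+\delta,\qquad \mathbb E\max\{\tilde\xi_v,-\alpha_v\}\le\epsilon\alpha_v\quad\forall v\in P.$$

*ii) For Problem (4), a route with $c(P)\le B$ and objective value at most $(1+\epsilon)\mathrm{OPT}+\delta$.*

*iii) For Problem (5), a route with $c(P)\le\mathrm{OPT}$ and $\mathbb P(\tilde\xi_v>0)\le(1+\epsilon)\gamma_v+\delta$ for all $v\in P$.*

*Suppose moreover that, for a given $q\in(0,1]$, some optimal route of Problem (3) satisfies the margin condition $\mathbb P\big(\tilde\xi_v<-2\rho_E(\tilde\xi_v)\big)\ge q$ at all its nodes with finite deadlines. Then, with $\epsilon$ replaced by $q\epsilon$ in $N$ and in the running time, one obtains*

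*iv) a route $P$ with $c(P)\le B$ and $\sum_{v\in P}\rho_E(\tilde\xi_v)\le(1+\epsilon)\mathrm{OPT}+\delta$.*

*Proof* See Appendix A.3. □

The relaxation in i) preserves the delay bound of [23] up to a factor $1+\epsilon$. Indeed, it says that $\mathbb E(\tilde\xi_v+\alpha_v)^+\le(1+\epsilon)\alpha_v$. Markov's inequality then gives $\mathbb P(\tilde\xi_v>\theta\alpha_v)\le(1+\epsilon)/(1+\theta)$ for all $\theta>0$.

The algorithm solves a Markov decision process. A *state* consists of a node, one vector $\boldsymbol x$ per regime, and an *account* of the estimated risk so far, specified in Appendix A.3. An action is an outgoing arc, along which the $K$ labels are extended independently. A run is *successful* if it ends with cost at most $B$ and account value at most a threshold $\Theta$. Let $\epsilon'=\epsilon/5$ in cases i)–iii), and $\epsilon'=q\epsilon/10$ in case iv).

**Algorithm 1**

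1. For each candidate threshold, compute by backward recursion the largest probability of success from each state, as a function of the remaining budget. At each step, round it down to a multiple of $\epsilon'/(4n)$.
2. Select the least threshold for which the initial state has value at least $\epsilon'/4$. For Problem (5), take $\Theta=0$ and select the least such budget.
3. Simulate the maximizing policy, and evaluate the resulting route exactly using (1). Return it if the run is successful and the evaluation confirms the guarantee. Otherwise repeat this step.

The policy reacts only to simulated roundings, so its output is an ordinary a priori route.

**Corollary 1** *Under the assumptions of Sect. 2 on times and distributions, Theorem 2 holds for the TSPTW with $n$ customers, with $|\mathcal A|$ replaced by $2^n$. If customer $i$ must precede customer $j$ whenever $j\ge i+w$, as in Balas and Simonetti [1], it holds with $|\mathcal A|$ replaced by $2^w$.*

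*Proof* Take as nodes the pairs (visited set, last customer). There are $O(n^22^n)$ arcs. No route uses an original arc twice, and the proof of Theorem 2 uses independence only along a route. Under the precedence condition, a visited set is determined by its first missing customer and $w-1$ further bits, which leaves $O(n^32^w)$ arcs. □

## 5 Lower bounds

For fixed $\epsilon$, the vector in our label takes $\exp(O(\log^{12}N))$ values. The exponent cannot be reduced below 2.

**Theorem 3** *Let $\epsilon=1/2$.*

*i) For infinitely many $N$, there are $\exp(\Omega(\log^2N))$ routes with independent two-point travel times and no waiting, such that no function $\hat G$ satisfies (7) at the last node of two of them.*

*ii) Suppose that the guarantee of Theorem 2 iii) for $K=1$ can be achieved in time $I^{o(\log I)}$, where $I$ is the larger of $N$ and the input length. Then 3-SAT with $r$ variables can be solved in time $2^{o(r)}$.*

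*iii) The same conclusion holds if the guarantee of Theorem 2 i), with $\delta=1/(2K)$, can be achieved in time $2^{o(n\log n)}$ for the TSPTW with $T=3$ and $K=O(n^4)$ equally likely deterministic regimes.*

*Proof* See Appendix A.4. □

Part i) is unconditional and applies to randomized labels as well. Part iii), compared with Corollary 1, indicates that replacing independent distributions by a sample discards useful structure.

## 6 Extensions

*Distributional ambiguity.* Suppose that travel times are independent, but only their means and their supporting intervals, with endpoints in $\{0,\dots,T\}$, are known. This is an ambiguity set of the kind used in [11]. By (2), $\max\{\tilde\xi_v,-\alpha\}$ is convex in each travel time. Its expectation is therefore maximized by placing each travel time on its two endpoints [19]. This distribution is the same for every route, node and $\alpha$. Applying Theorem 2 i) and iv) to it gives the same guarantees for the distributionally robust index.

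*Pricing.* Since costs may be negative, Theorem 2 iii) applies to reduced costs on any acyclic state-space relaxation of the pricing problem. Each traversal of an arc receives an independent copy of its travel time, which leaves elementary routes unaffected. The column returned satisfies the relaxed chance constraints. Its reduced cost is no larger than that of any column satisfying the original ones.

## 7 Conclusions and future research

For bounded integer times and independent uncertainty, hard time windows increase the size of a routing dynamic program by only a quasi-polynomial factor, provided that the risk may be approximated. The result is theoretical, since our parameters are far too large for computation. The extension rule itself is simple, and its behavior for small $M$ deserves numerical study. The correct exponent, between 2 and 12, remains open. Our lower bounds also leave open a polynomial scheme for Problems (3) and (4) when $K=1$. Time-dependent travel times and the mean–covariance ambiguity set of [23] are not covered.

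## A Proofs of analytical results

### A.1 Proof of Proposition 1

Take a knapsack instance with capacity $W$, sizes $g_i\le W$ and values $c_i$. Stage $i$ has two parallel arcs. One has cost $c_i$ and time 0. The other has cost 0 and a Bernoulli time with mean $g_i/W$. The only deadline is 1, at the destination. A bounded delay has a finite index exactly when its mean is nonpositive. Hence OPT is finite exactly when some set of items fits and the omitted items have value at most $B$. □

### A.2 Proof of Theorem 1

By rescaling $\epsilon$, it suffices to obtain $e^{O(\epsilon)}$ in place of $1+\epsilon$. We may also enlarge $N$ to exceed any absolute constant. Set

$$m=\lceil20\ln N\rceil,\quad\Lambda=\Big\lceil\frac{m^4}{\epsilon^2}\Big\rceil,\quad p=\Big\lceil\frac{40m^3}{\epsilon}\Big\rceil,\quad\beta=\frac1{12\Lambda},\quad\eta=\frac{\beta}{16p^2}.$$

Let $M$ be the least integer with $w_M=(1+\eta)^{1-M}\le\eta e^{-m}$. Then $M=O(m/\eta)=O(m^{11}/\epsilon^4)$. We write

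$$X\lesssim Y\quad\text{for}\quad X\le e^{O(\epsilon)}Y+O(me^{-m}).$$

Any term that is $O(nme^{-m})$ is at most $\delta$.

#### Step 1: one extension

**Lemma 1** *In Definition 1, let $f:\mathbb Z\to[e^{-m},1]$ be nondecreasing. Put $A=\mathbb E\mu'(f)$, $\zeta=\mu'(f)-A$, $\Delta=s-s'$ and $\mathcal E=\int\operatorname{Var}\sqrt{f(x+z)}\,\mu(dx)$, where $z\sim\nu$. Then*

$$|\zeta|\le2\eta A,\qquad\mathbb E\zeta^2\le8\eta A(\mathcal E+\Delta).$$

*Proof* Assume $s'>0$, since otherwise $\zeta=0$. Let $f_0=e^{-m}$, $f_M=1$ and $f_j=f(Q(u_j))$ for $0<j<M$. On $(u_j,u_{j-1})$ we have $f_{j-1}\le f(Q(u))\le f_j$. Hence both $A/s'$ and $\mu'(f)/s'$ lie between $\sum_jw_jf_{j-1}$ and $\sum_jw_jf_j$. Since $w_j\le(1+\eta)w_{j+1}$ and $w_M\le\eta e^{-m}$, the second sum is at most $1+2\eta$ times the first. This proves the first bound.

For $j<M$ we have $w_jf_j=\eta u_jf_j\le\eta A/s'$. The same bound holds for $j=M$, because $A/s'\ge e^{-m}$. Squaring is $2\sqrt{f_j}$-Lipschitz on $[0,\sqrt{f_j}]$. By independence,

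$$\mathbb E\zeta^2=s'^2\sum_jw_j^2\operatorname{Var}f(x_j')\le4\eta As'V,\qquad\text{where } V=\sum_jw_j\operatorname{Var}\sqrt{f(x_j')}.$$

For every integer $c$,

$$V\le\sum_j\int_{u_j}^{u_{j-1}}\Big(\sqrt{f(Q(u))}-\sqrt{f(\max\{x_j+c,a\})}\Big)^2du.$$

The right side is the quadratic cost of the comonotone coupling of $\sqrt{f(W')}$ and $\sqrt{f(\max\{X+c,a\})}$, where $W'$ has the law of $W$ given $W\le b$. Every other coupling costs at least as much. Take $W'=W$ when $W\le b$, and redraw $W'$ otherwise. Since taking a maximum with $\sqrt{f(a)}$ is 1-Lipschitz,

$$V\le\mathbb E\Big(\sqrt{f(X+z)}-\sqrt{f(X+c)}\Big)^2+\mathbb P(W>b).$$

Averaging over $c\sim\nu$ gives $s'V\le sV\le2\mathcal E+\Delta$. □

#### Step 2: errors along a walk

Let $\psi(v)$ equal 1 for $v\le0$, equal $1-3v^2+2v^3$ on $[0,1]$, and equal 0 for $v\ge1$. Then $|\psi'|\le3/2$, and $\psi'$ is 6-Lipschitz. A *scale* is a power of two $H$ with $1\le H<2nT$. There are at most $m$ scales. Let $\phi_H(v)=e^{-m\psi(v/H)}$, which rises from $e^{-m}$ at $v\le0$ to 1 at $v\ge H$. For every integer $v$,

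$$\phi_H(v)\text{ is nonincreasing in }H,\qquad\phi_H(v+H-1)\text{ is nondecreasing in }H. \tag{8}$$

Define the smoothed tail $Y_k^H(y)=\mu_k(\phi_H(\cdot-y))$. Let $A_k^H(y)$ be its conditional mean just before the $k$th rounding, and put

$$\zeta_k^H=Y_k^H-A_k^H,\qquad C_k^H(y)=\int Y_{k-1}^H(y-z)\,\nu_k(dz),\qquad\Delta_k=s_{k-1}-s_k.$$

By (6),

$$A_k^H(y)\ge C_k^H(y)-\Delta_k,\quad\text{with equality if }b_k=\infty\text{ and }y\ge a_k. \tag{9}$$

The *activity* of leg $k$ at scale $H$ is

$$d_k^H=\mathbb E\min\{(z-z')^2/H^2,\ 1\},$$

where $z,z'\sim\nu_k$ are independent. Let $z_1,\dots,z_n$ be travel times that, given the run, are independent with laws $\nu_1,\dots,\nu_n$.

**Lemma 2** *With probability at least $1-e^{-3m}$, the following holds for every scale $H$, all $0\le i<j\le n$ with $\sum_{k=i+1}^jd_k^H\le2\Lambda$, and every integer $y$ with $|y|\le3nT$. Writing $y_k=y+z_{i+1}+\dots+z_k$,*

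$$\Big|\sum_{k=i+1}^j\zeta_k^H(y_k)\Big|\le\frac{\epsilon}{m^2}\Big(\max_{i<k\le j}Y_k^H(y_k)+s_i-s_j+e^{-m}\Big). \tag{10}$$

*Proof* Generate $z_k$ after leg $k$ is chosen and before its rounding, without showing it to the planner. Fix $H$, $i$, $y$, a sign, and a level $\lambda\in\{e^{-m},e^{-m+1},\dots,e^2\}$. Omit $H$ and the argument $y_k$ from the notation. The quantities

$$P_k=Y_k+2(s_i-s_k)+e^{-m},\qquad\bar P_k=P_k-\zeta_k$$

lie in $[e^{-m},3]$. We claim that

$$Z_j=P_j^{-\beta}\exp\sum_{k=i+1}^j\Big(\pm\frac p\lambda\,\zeta_k\mathbf 1\{\bar P_k\le\lambda\}-6\beta m\,d_k\Big),\qquad j\ge i,$$

is a supermartingale.

Condition on everything before the $k$th rounding, including $z_k$. This fixes $s_k$ and $\bar P_k$. Define an auxiliary variable $R$ as follows. Select the point $x$ with probability $\mu_{k-1}(\{x\})\phi(x-y_{k-1})/P_{k-1}$, draw a new $z\sim\nu_k$, and set

$$R=\frac{\phi(x+z-y_k)}{\phi(x-y_{k-1})}.$$

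With the remaining probability, set $R=1$. Then

$$P_{k-1}\mathbb ER=C_k+2(s_i-s_{k-1})+e^{-m},$$

so (9) gives $\bar P_k\ge P_{k-1}\mathbb ER+\Delta_k$.

Apply Lemma 1 with $f=\phi(\cdot-y_k)$. The law of total variance gives $\mathcal E\le P_{k-1}\operatorname{Var}\sqrt R$, and therefore

$$\mathcal E+\Delta_k\le\bar P_k-P_{k-1}(\mathbb E\sqrt R)^2.$$

The variable $u=\zeta_k/\bar P_k$ has mean zero and satisfies $|u|\le2\eta$. Using $A_k\le\bar P_k$ and $1-v\le\ln(1/v)$, we obtain

$$\mathbb Eu^2\le8\eta\ln\frac{\bar P_k}{P_{k-1}(\mathbb E\sqrt R)^2}.$$

Let $c=\pm p\bar P_k\mathbf 1\{\bar P_k\le\lambda\}/\lambda$, so that $|c|\le p$. On $|u|\le2\eta$, the second derivative of $e^{cu}(1+u)^{-\beta}$ is at most $4p^2$. Since $P_k=\bar P_k(1+u)$ and $16p^2\eta=\beta$,

$$\mathbb E\big[e^{cu}P_k^{-\beta}\big]\le\bar P_k^{-\beta}e^{2p^2\mathbb Eu^2}\le P_{k-1}^{-\beta}(\mathbb E\sqrt R)^{-2\beta}\le P_{k-1}^{-\beta}\,\mathbb ER^{-\beta}.$$

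The last step is Jensen's inequality.

Now average over $z_k$, on which the selection of $x$ does not depend. Given $x$,

$$R^{-\beta}=\exp\big(\beta m[\psi(v+\chi)-\psi(v)]\big),\qquad v=\frac{x-y_{k-1}}H,\quad\chi=\frac{z-z_k}H.$$

The variable $\chi$ is symmetric. Hence the bracket has mean at most $\mathbb E\min\{3\chi^2,1\}\le3d_k$. Its second moment is also at most $3d_k$. Since $\beta m\le1$ and $e^w\le1+w+w^2$ for $|w|\le1$, the average of $R^{-\beta}$ is at most $1+6\beta md_k$. This proves the claim.

We have $Z_i\le e^{\beta m}\le e$, and there are at most $e^m$ tuples $(H,i,j,y,\pm,\lambda)$. By Markov's inequality, all the variables $Z_j$ are at most $e^{5m}$, except with probability $e^{1-4m}\le e^{-3m}$. On this event, take the least level $\lambda\ge\max_{i<k\le j}\bar P_k$. Using both signs,

$$\frac p\lambda\Big|\sum_{k=i+1}^j\zeta_k\Big|\le5m+\beta\ln3+12\beta m\Lambda\le7m.$$

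Lemma 1 gives $A_k\le2Y_k$, so $\lambda\le2e(\max_{i<k\le j}Y_k+s_i-s_j+e^{-m})$. Since $14em/p\le\epsilon/m^2$, inequality (10) follows. □

Call a run *good* if the event of Lemma 2 has conditional probability at least $1-e^{-2m}$ given the run. By Markov's inequality, the run is good with probability at least $1-e^{-m}\ge1-\delta$. From now on we fix a good run, so that the legs and labels are no longer random.

#### Step 3: choosing scales and absorbing shifts

Fix $l\in\{1,\dots,n\}$. Scan the legs $k=l,l-1,\dots,1$, starting at scale 1, and assign the current scale $H_k$ to leg $k$. Legs with the same scale form a *block*. As soon as a block has total activity at least $\Lambda$ at its own scale, call it *full* and double the scale. Let $H_0$ be the scale at the end of the scan.

A block with $H\ge nT$ has activity at most 1 and is never full. Hence every $H_k$ is less than $2nT$. There are at most $m$ blocks, each with activity at most $\Lambda+1\le2\Lambda$. If $H_k>1$, the block of scale $H_k/2$ is full and lies in $\{k+1,\dots,l\}$.

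**Lemma 3** *There are variables $z_k^-\le z_k$, with the pairs $(z_k,z_k^-)$ independent over $k\le l$, such that:*

*a) with probability at least $1-me^{-m}$, we have $\sum_{j=k+1}^l(z_j-z_j^-)\ge H_k-1$ for all $0\le k\le l$;*

*b) for every $F$ with values in $[0,1]$, we have $\mathbb EF(\boldsymbol z^-)\lesssim\mathbb EF(\boldsymbol z)$ and $\mathbb EF(\boldsymbol z)\lesssim\mathbb EF(\boldsymbol z^-)$.*

*Proof* Let $\theta=16m/\Lambda$. Draw an independent copy $z_k'$ of $z_k$, and let $r_k$ be $(z_k-z_k')/H_k$ clipped to $[-1,1]$. Swap $z_k$ and $z_k'$ with probability $\theta r_k^+$, and let $z_k^-$ be the resulting first coordinate.

Then $z_k-z_k^-\ge H_kg_k$, where $g_k=r_k\mathbf 1\{\text{swap}\}$ lies in $[0,1]$ and has mean $\theta d_k^{H_k}/2$. Over a full block, $\sum g_k$ has mean at least $8m$. By Chernoff's bound, it is at least $4m\ge2$, except with probability $e^{-m}$. Applying this to the block of scale $H_k/2$ proves a).

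After the swaps, the pairs have density $\mathcal L=\prod_k(1-\theta r_k)$ with respect to their original law. Let $c=\pm2m/\epsilon$, so that $(|c|+2)\theta\le1/4$. Since $\mathbb Er_k=0$, Taylor's theorem gives $\mathbb E(1-\theta r_k)^c\le1+O(c^2\theta^2d_k^{H_k})$. Therefore

$$\mathbb E\mathcal L^c\le\exp\big(O(c^2\theta^2\Lambda m)\big)=e^{O(m)}.$$

For a large absolute constant $C$, Markov's inequality yields

$$\mathbb E[\mathcal L;\ \mathcal L>e^{C\epsilon}]\le e^{-m},\qquad\mathbb P(\mathcal L<e^{-C\epsilon})\le e^{-m}.$$

As $\mathbb EF(\boldsymbol z^-)=\mathbb E[\mathcal LF(\boldsymbol z)]$, part b) follows. □

#### Step 4: stopping the backward walk

Fix also $t\in\{0,\dots,nT\}$. For $0\le k\le l$, define

$$y_k=t-\sum_{j=k+1}^lz_j,\qquad y_k^-=t-\sum_{j=k+1}^lz_j^-,$$

$$L_k=Y_k^{H_k}(y_k),\qquad U_k=Y_k^{H_k}(y_k-H_k+1).$$

All atoms of $\mu_k$ are at least $a_k$. On the event of Lemma 3 a), we therefore have for every $k$

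$$y_k\le y_k^--H_k+1,\qquad\text{and}\qquad y_k^-<a_k\ \Longrightarrow\ L_k=s_k. \tag{11}$$

Let $\mathcal B_k$ be generated by the pairs $(z_j,z_j^-)$ with $k<j\le l$. A *stopping time* is a random $\sigma\in\{0,\dots,l\}$ with $\{\sigma\ge k\}\in\mathcal B_k$ for all $k$.

**Lemma 4** *Let $\sigma$ be a stopping time.*

*a) We have $\mathbb EL_\sigma\lesssim L_l+\mathbb E(s_\sigma-s_l)$.*

*b) If all cutoffs are infinite and $y_k-H_k+1\ge a_k$ whenever $k>\sigma$, then $U_l\lesssim\mathbb EU_\sigma$.*

*Proof* Let $V=L$ in case a) and $V=U$ in case b). Let $\Gamma$ be the right side of the assertion, and put $V^*=\mathbb E\max_{\sigma\le k\le l}V_k$. Write $\zeta_k$ for $\zeta_k^{H_k}$ evaluated at the same point as $V_k$. Since $H_{k-1}\ge H_k$, relations (8) and (9) give, in the two cases respectively,

$$\mathbb E[L_{k-1}\mid\mathcal B_k]\le L_k-\zeta_k+\Delta_k,\qquad\mathbb E[U_{k-1}\mid\mathcal B_k]\ge U_k-\zeta_k\ \text{ on }\{\sigma<k\}. \tag{12}$$

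Any random subinterval of $\{\sigma+1,\dots,l\}$ meets at most $m$ blocks. Inequality (10) applies to each piece, because it holds for all starting points at once. Off the event of Lemma 2, the sum of the $|\zeta_k|$ is at most $n$. Hence, over such a subinterval,

$$\mathbb E\Big|\sum\zeta_k\Big|\le D:=\frac\epsilon m(V^*+\Gamma)+2e^{-m}.$$

Let $\tau\ge\sigma$ be a stopping time. Sum (12) over $\tau<k\le l$ in case a), and over $\sigma<k\le\tau$ in case b). In both cases,

$$\mathbb EV_\tau\le\Gamma+D. \tag{13}$$

Take for $\tau$ the largest $k\ge\sigma$ with $V_k\ge\lambda$, or $\sigma$ if there is none. Then (13) gives $\mathbb P(\max_{k\ge\sigma}V_k\ge\lambda)\le(\Gamma+D)/\lambda$. Integrating over $e^{-m}\le\lambda\le1$ gives $V^*\le e^{-m}+m(\Gamma+D)$. Consequently

$$\Gamma+D\le(1+\epsilon)\Gamma+\epsilon(\Gamma+D)+3e^{-m},$$

and so $\Gamma+D\lesssim\Gamma$. Now use (13) with $\tau=\sigma$ for a), and with $\tau=l$ for b). □

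#### Step 5: proof of part i)

Here $s_k=1$ for all $k$. The two tails agree when $l=0$, $t<0$ or $t\ge nT$, and they depend only on $\lfloor t\rfloor$. It therefore suffices to consider $l$ and $t$ as above. Since $H_l=1$, the number $L_l=U_l$ lies between $\hat G_l(t)$ and $\hat G_l(t)+e^{-m}$. By (2), $G_l(t)=\mathbb P(\exists k:y_k<a_k)$, where $k$ ranges over $0,\dots,l$.

Let $\sigma$ be the largest $k$ with $y_k^-<a_k$, or 0 if there is none. By Lemma 3, (11) and Lemma 4 a),

$$G_l(t)\lesssim\mathbb P(\exists k:y_k^-<a_k)\le\mathbb EL_\sigma+me^{-m}\lesssim\hat G_l(t).$$

For the converse, let $\sigma$ be the largest $k$ with $y_k-H_k+1<a_k$, or 0 if there is none. In the latter case $U_\sigma=e^{-m}$. By Lemma 4 b), Lemma 3 and (11),

$$\hat G_l(t)\lesssim\mathbb P(\exists k:y_k-H_k+1<a_k)\lesssim\mathbb P(\exists k:y_k^--H_k+1<a_k)\le G_l(t)+me^{-m}.$$

#### Step 6: proof of part ii)

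Replacing each $b_k$ by $\min\{b_k,nT\}$ changes nothing. Put $b_0=0$. The *excursion from* $l$ is the walk of Step 4 with $t=b_l$, stopped at the largest $k<l$ for which $y_k\notin[a_k,b_k)$. Denote this index by $\sigma$. It exists because $a_0=b_0$. Say that the excursion *fails* if $y_\sigma<a_\sigma$. Define $\sigma^-$ and failure for $y^-$ in the same way.

The measure $\mu_l$ has no mass above $b_l$, so $L_l\le e^{-m}$. Lemma 3, (11) and Lemma 4 a) give

$$\mathbb E[s_\sigma;\ y\text{ fails}]\lesssim\mathbb E[s_{\sigma^-};\ y^-\text{ fails}]\lesssim\mathbb EL_{\sigma^-}\lesssim\mathbb E(s_{\sigma^-}-s_l)\lesssim\mathbb E(s_\sigma-s_l). \tag{14}$$

Start an excursion from $n$. Whenever an excursion ends at a positive index without failing, start the next one from that index. Let $\tau$ be the index at which the last excursion ends, and let $F$ be the event that it fails. Up to that point, the concatenated walk is

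$$\min_{k\le l\le n}\{b_l-z_{k+1}-\dots-z_l\},$$

and $F$ occurs exactly when this quantity is less than $a_k$ for some $k$. By (2), $F$ is the event that $t_l>b_l$ for some $l$.

Whether an excursion starts from $l$ depends only on $z_{l+1},\dots,z_n$, and is thus independent of that excursion. Multiply the two ends of (14) by the probability of starting from $l$, and sum over $l$. The differences of masses telescope, so

$$\mathbb E[s_\tau;F]\le e^{O(\epsilon)}\,\mathbb E(s_\tau-s_n)+O(nme^{-m}).$$

Adding $\mathbb E[1-s_\tau;F]\le\mathbb E(1-s_\tau)$ gives $\mathbb P(F)\le e^{O(\epsilon)}(1-s_n)+\delta$. □

### A.3 Proof of Theorem 2

Let $h=\delta/(2n)$ and $\delta'=\epsilon'h/(8KnT)$. Apply Theorem 1 with $(\epsilon',\delta')$, padding short routes with trivial legs. For each regime, a policy is a planner whose private randomness includes the rounding variables of the other regimes. Hence, under any policy, the conclusions of Theorem 1 hold in all regimes with probability at least $1-K\delta'\ge1-\epsilon'/8$. Call such a run *accurate*. Its inequalities survive averaging over regimes. We write $G_v$ and $\hat G_v$ for the averaged tails at node $v$.

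In each case we specify the account and verify two facts:

- Following a fixed optimal route succeeds with probability at least $\epsilon'/2$, for a suitable threshold or budget.
- For any threshold or budget no larger than this one, a successful accurate run meets the guarantee.

*Cases i) and iv).* Use infinite cutoffs. Let $\kappa=1$ in case i), and $\kappa=1-q\epsilon/2$ in case iv). Define

$$\pi_v(\alpha)=\int_{b_v-\alpha}^\infty G_v(t)\,dt=\alpha+\mathbb E\max\{\xi_v,-\alpha\},$$

and define $\hat\pi_v$ by the same integral of $\hat G_v$. The tails agree outside $[0,nT)$. On an accurate run we therefore have, for all $\alpha\ge h$,

$$\pi_v(\alpha)\le(1+\epsilon')\hat\pi_v(\alpha)+\epsilon'\alpha,\qquad\hat\pi_v(\alpha)\le(1+\epsilon')\pi_v(\alpha)+\epsilon'\alpha. \tag{15}$$

Let $\alpha_v$ be the least positive multiple of $h$, not exceeding $2nT$, with $\hat\pi_v(\alpha_v)\le(\kappa+2\epsilon')\alpha_v$. The account is the sum of these numbers. The candidate thresholds are the multiples of $h$ in $[0,2n^2T]$.

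On the optimal route, write $\rho_v=\rho_E(\xi_v)$. Since $0\le t_v\le nT$, a finite index is at most $nT$. We find positive multiples $\alpha_v^*$ of $h$ with $\pi_v(\alpha_v^*)\le\kappa\alpha_v^*$. In case i), take the least one that is at least $\rho_v$.

In case iv), take the least one that is at least $(1+\epsilon)\rho_v$. Since $h\le1/4$, it is at most $\max\{1,2\rho_v\}$. Delays are integers, so $\xi_v<-2\rho_v$ implies $\xi_v\le-\alpha_v^*$. The margin condition then gives

$$\mathbb E\max\{\xi_v,-\alpha_v^*\}\le-q(\alpha_v^*-\rho_v)\le-q\epsilon\alpha_v^*/2,$$

as required.

By (15), every accurate run along the optimal route succeeds for $\Theta=\sum_v\alpha_v^*$. This is at most $\mathrm{OPT}+\delta$ in case i), and at most $(1+\epsilon)\mathrm{OPT}+\delta$ in case iv). Conversely, (15) shows that any successful accurate run has

$$\pi_v(\alpha_v)\le(\kappa+5\epsilon')\alpha_v,$$

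which Algorithm 1 can check. In case i) this is the stated inequality. In case iv) we have $\kappa+5\epsilon'=1$, so it implies $\rho_E(\xi_v)\le\alpha_v$.

*Case ii).* Use the deadlines as cutoffs. The transitions of $\boldsymbol x$ do not depend on the mass. The account stores the $K$ masses, rounded down to multiples of $\delta'/n$ after each update. Its value is one minus their probability-weighted average. This value exceeds its unrounded counterpart $J$ by an amount in $[0,\delta']$. The candidate thresholds are the multiples of $\delta'$ in $[0,2]$.

Along a fixed optimal route, (6) and induction give $\mathbb EJ=\mathrm{OPT}$. By Markov's inequality, $J\le(1+\epsilon')\mathrm{OPT}$ with probability at least $\epsilon'/2$. Thus some $\Theta\le(1+\epsilon')\mathrm{OPT}+2\delta'$ is suitable. By Theorem 1 ii), a successful accurate run has objective value at most $(1+\epsilon')\Theta+\delta'$. Algorithm 1 can check this bound, which is at most $(1+\epsilon)\mathrm{OPT}+\delta$.

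*Case iii).* Use infinite cutoffs. The account counts the nodes with $\hat G_v(b_v)>(1+\epsilon')\gamma_v+\delta'$. Every accurate run along an optimal route succeeds with budget OPT. Every successful accurate run has $G_v(b_v)\le(1+\epsilon')^2\gamma_v+3\delta'$, which implies the guarantee.

*Correctness and running time.* By backward induction, the value computed by Algorithm 1 is at most the success probability of its maximizing policy. It is also at least the success probability of any policy, minus $\epsilon'/4$. The selected threshold or budget is therefore no larger than the suitable one above. Each simulation is both successful and accurate with probability at least $\epsilon'/4-\epsilon'/8$, so $O(1/\epsilon')$ simulations suffice in expectation.

Each node carries at most $(nT+1)^{KM}N^{O(K)}$ states. Transition probabilities are products of the lengths of explicit rational intervals, divided by the weights $w_j$. As a function of the budget, each value is a nondecreasing step function with at most $4n/\epsilon'$ jumps, located at costs of partial routes. Exact evaluation of a route takes $O(Kn)$ convolutions on $\{0,\dots,nT\}$. Together these give the stated running time. □

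### A.4 Proof of Theorem 3

Fix $k$, and let $R=2^k$, $\vartheta=1/32$ and $\delta=\vartheta^{2k+1}$. For $\boldsymbol y\in\{0,\dots,R-1\}^{2k}$, let $S_{\boldsymbol y}$ be the sum of $2k$ independent travel times. The $j$th equals $3^jR+y_j$ with probability $\vartheta^j$, and 0 otherwise. Then $N=2^{\Theta(k)}$.

The first $j-1$ travel times sum to at most $3^jR$. Let $0\le y<R$. If $y_j\le y$, then $S_{\boldsymbol y}>3^jR+y$ requires either a nonzero travel time with index above $j$, or nonzero travel times at $j$ and at a smaller index. This has probability at most $4\vartheta^{j+1}$. Hence

$$\mathbb P(S_{\boldsymbol y}>3^jR+y)\ \begin{cases}\ \ge\vartheta^j,&\text{if }y_j>y,\\ \ \le\vartheta^j/8,&\text{if }y_j\le y.\end{cases} \tag{16}$$

i) Suppose that one function satisfied (7) for two vectors that differ in coordinate $j$. Then (16) would give $\vartheta^j\le\frac9{32}\vartheta^j+\frac52\delta$, which is false. There are $2^{2k^2}$ vectors.

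ii) Let $k=\lceil\sqrt r\rceil$. Split the variables into $k$ groups of at most $k$ each, and encode the assignments of each group by integers $v\in\{0,\dots,R-1\}$. All costs and earliest times are zero.

For each group $i$, build a stage with one two-arc branch for each assignment $v$. This branch carries travel times $2i-1$ and $2i$ above, with $y_{2i-1}=v$ and $y_{2i}=R-1-v$.

A *test* $(j,y)$ is a node with deadline $3^jR+y$ and tolerance $\vartheta^j/8$. After the group stages, add one stage for each clause, with zero travel times. It has a branch for each group $i$ and each assignment $v$ of that group that satisfies the clause. The branch passes through the tests $(2i-1,v)$ and $(2i,R-1-v)$.

By (16), both tests are met if $v$ was selected for group $i$. Otherwise one of them is violated, even after its tolerance $\gamma$ is relaxed to $\frac32\gamma+\delta$. Thus a satisfiable formula gives a feasible instance, and any route meeting the relaxed constraints gives a satisfying assignment. Since $I=2^{O(k)}$, running the assumed algorithm for time $I^{o(\log I)}=2^{o(r)}$ decides the formula.

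iii) Consider the problem of deciding whether a graph on $\{1,\dots,k\}^2$ has a clique with exactly one vertex in each row and each column. Lokshtanov et al. [18] prove that a $2^{o(k\log k)}$ algorithm for this problem would solve 3-SAT in time $2^{o(r)}$.

Given such a graph, create nodes $f_1,\dots,f_{k+1}$ and $g_1,\dots,g_k$, with origin $f_1$ and destination $f_{k+1}$. Include the arcs $(f_i,g_j)$ for $i\le k$ and $(g_j,f_i)$ for $i\ge2$, each with cost 0 and nominal time 2. Node $f_i$ has deadline $4(i-1)+1$, and there are no other restrictions. One regime is nominal. For each nonadjacent pair $(i,j),(i',j')$ in different rows and columns, add a regime in which $(f_i,g_j)$ and $(f_{i'},g_{j'})$ take time 3.

A tour that is on time in the nominal regime visits the nodes $f_i$ in order, and so defines a permutation. It is on time in all regimes exactly when this permutation is a clique. If a clique exists, then $\mathrm{OPT}=0$, and the tour returned satisfies

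$$\mathbb E\xi_v^+\le\tfrac32\alpha_v\le\tfrac32\delta<1/K$$

at every node with a deadline. Such a tour is never late, so it exhibits a clique. □
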